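\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumitem}
\usepackage[margin=2.8cm,nohead]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label={\bf(\roman*)}, align=left}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Jamming of the Inexact Boosted Difference of Convex Algorithm\\ on Strongly Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Inexact nonmonotone Boosted Difference of Convex Algorithm (InmBDCA) adds a linesearch to the DC Algorithm (DCA), and its convergence theory guarantees critical accumulation points. We show that criticality cannot be improved to stationarity, and that the linesearch itself can cause the failure. Given the Armijo parameter and positive lower and upper bounds on the trial steps, we write a strongly convex quadratic on $\R^2$ as the difference of two strongly convex semialgebraic functions that are smooth except at one point. DCA converges to the minimizer from every initial point off a line. Yet, from an open set of initial points, every run of InmBDCA that uses exact gradients of the second component converges to a point that is not Clarke stationary, whatever the nonmonotonicity terms and the admissible subproblem errors. If the linesearch is used only once in $m+1$ iterations, we find the exact worst-case stationarity defect of convergent runs that avoid the kinks of the second component and use its exact gradients. It is $1/(m+1)$ times the diameter of the subdifferential of that component at the limit. Finally, we construct components on $\R^5$ with $L$-Lipschitz gradients for which DCA halves the distance to the minimizer in $O(1)$ iterations from every point, while boosting with a prescribed constant trial step, or with exact linesearch, needs $\Omega(L)$ iterations from a suitable point. For exact monotone boosting on this objective, that order is the worst possible.
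\end{abstract}

\section{Introduction}

This paper concerns the minimization of a {\em Difference of Convex} (DC) function $\phi=g-h$. The classical DC Algorithm (DCA) \cite{PL} linearizes $h$ at the current point $x^k$ and minimizes the resulting convex function, which gives a point $y^k$. The Boosted DC Algorithm (BDCA) of Arag\'on Artacho, Fleming and Vuong \cite{AFV,AV} then searches along $y^k-x^k$ beyond $y^k$. It requires $g$ to be differentiable. Ferreira, Santos and Souza \cite{FSS} removed this requirement by means of a nonmonotone linesearch. Ferreira, Mordukhovich, Santos and Souza \cite{FMSS} further allowed inexact subgradients and subproblem solutions, obtaining the method called InmBDCA.

Under suitable conditions on the tolerances, it is proved in \cite{FMSS} that accumulation points of InmBDCA are {\em critical} and that $\min_{k<N}\|y^k-x^k\|=O(1/\sqrt N)$. The first question left open in \cite[Section~9]{FMSS} is to find conditions under which criticality can be strengthened to {\em stationarity} in the Clarke, limiting, or symmetric sense.

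It is well known that a critical point need not be stationary; see, e.g., \cite{AKZ}. It is also known that DCA may converge to a point that is not directionally stationary, and modified methods have been designed to prevent this \cite{PRA,FY}. These are defects of DCA or of the notion of criticality, and boosting is usually seen as a partial remedy: in an example of \cite{AV} it escapes critical points that attract DCA. On the quantitative side, lower complexity bounds are available for DCA \cite{AKZ,GT} and for BDCA \cite[Theorem~4.1]{An}, the latter on instances where DCA is slow as well. Worst-case rates for fixed boosting steps are studied in \cite{AKT}. We know of no earlier result showing that, on a convex objective, boosting can destroy the convergence of DCA or slow it down by an unbounded factor.

We prove that both things happen. The objective is strongly convex in all our examples, so neither effect comes from a choice between local minimizers.

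First, boosting can cause {\em jamming} (Theorem~\ref{th:jam}). On a planar problem with $\phi(x)=\frac12\|x-x^*\|^2$, InmBDCA converges from an open set of initial points to a point different from $x^*$. Both components are differentiable at all iterates, so no unlucky choice of subgradient is involved. If one switches to DCA at any iteration, the sequence converges to $x^*$. The problem depends on the Armijo parameter and on positive bounds for the trial steps. It works for all nonmonotonicity terms and all admissible subproblem errors at once, the gradients of $h$ being exact.

Second, we find the {\em exact price of periodic boosting} (Theorem~\ref{th:sharp} and Corollary~\ref{cor:exact}). Suppose that the linesearch is used once in $m+1$ iterations, that $h$ is differentiable at the iterates, and that its exact gradients are used. If the run converges to $\bar x$, then
$$
\dist\big(0,\partial_C\phi(\bar x)\big)\le\frac{\diam\partial h(\bar x)}{m+1}.
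$$
This inequality is elementary. Our contribution is that its constant is optimal for every $m$. The extremal examples also cover exact linesearch, as well as unbounded trial steps when the nonmonotonicity terms are $O(\|y^k-x^k\|^2)$.

Third, the phenomenon persists {\em quantitatively} in the smooth setting of the original BDCA (Theorem~\ref{th:smooth}). For components on $\R^5$ with $L$-Lipschitz gradients, boosting with a constant trial step or with exact linesearch can multiply the number of iterations by a factor of order $L$. In particular, the $O(1/\sqrt N)$ bound of \cite{FMSS} is attained on problems where DCA converges linearly, from every point, at a rate independent of $N$.

Several ideas come from elsewhere. Jamming of gradient methods on nonsmooth convex functions goes back to Wolfe \cite{Wolfe}; see also \cite{AO}. There the iterates zigzag across a kink of the objective, whereas in Theorem~\ref{th:jam} the objective has no kink. Our estimates for DCA use its interpretation as a Bregman proximal method \cite{FFS} and the three-point identity of \cite{CT}. The curve in Lemma~\ref{le:curve} is a lacunary version of Assouad's snowflake embedding \cite{Assouad}.

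The paper is organized as follows. Section~\ref{sec2} collects the tools we need, and Section~\ref{sec3} states the problem and the algorithm. Section~\ref{sec4} introduces a family of planar programs and computes one iteration on them. Section~\ref{sec5} proves the jamming theorem, and Section~\ref{sec6} treats periodic boosting. Section~\ref{sec7} contains the complexity results for smooth components. Section~\ref{sec8} gives conclusions and open questions.

\section{Preliminaries from Convex and Nonsmooth Analysis}\label{sec2}

We write $[r]_+:=\max\{r,0\}$. The symbols $\partial$ and $\partial_C$ denote the convex and the Clarke subdifferential. If $f:\R^n\to\R$ is strongly convex with modulus $\sigma$, then
\begin{equation}\label{mono}
\langle v-w,x-y\rangle\ge\sigma\|x-y\|^2\quad\mbox{for all }v\in\partial f(x),\ w\in\partial f(y).
\end{equation}
If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then
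\begin{equation}\label{coco}
f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.
\end{equation}
See \cite[Theorems~5.24 and 5.8]{Beck}. The next two statements can be found in \cite[Section~VI.4.4]{HL} and \cite[Chapter~2]{Clarke}, respectively.

\begin{proposition}\label{pr:danskin}
Let $f:\R^n\times\R\to\R$ be a polynomial such that $f(\cdot,p)$ is convex for each $p\in[0,1]$, and let $H(x):=\max_{p\in[0,1]}f(x,p)$. Then $\partial H(x)$ is the convex hull of the gradients $\nabla_xf(x,p)$ over the maximizers $p$. In particular, $H$ is of class $C^1$ on any open set on which the maximizer is unique.
\end{proposition}

\begin{proposition}\label{pr:clarke}
For locally Lipschitz functions, the mapping $\partial_Cf$ is locally bounded, has convex values and a closed graph, and satisfies $\partial_C(f_1+f_2)(x)\subset\partial_Cf_1(x)+\partial_Cf_2(x)$. For convex $f$ it coincides with $\partial f$.
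\end{proposition}

\section{Problem Statement and Discussions}\label{sec3}

We consider the problem
\begin{equation}\label{dc}
\min_{x\in\R^n}\ \phi(x):=g(x)-h(x)
\end{equation}
under the standing assumptions of \cite{FMSS}:
\begin{enumerate}
\item[(H1)] $g,h:\R^n\to\R$ are strongly convex with modulus $\sigma>0$.
\item[(H2)] $\phi$ is bounded from below.
\end{enumerate}
A point $\bar x$ is {\em critical} if $\partial g(\bar x)\cap\partial h(\bar x)\ne\varnothing$, and {\em $C$-stationary} if $0\in\partial_C\phi(\bar x)$. Limiting and symmetric stationarity both imply $C$-stationarity \cite[Remark~3]{FMSS}. Hence a counterexample for the Clarke notion serves for all three.

\medskip\hrule
\begin{algorithm}{\bf InmBDCA \cite{FMSS} with exact subgradients of $h$}
\begin{description}
\item[Step 1.] Take $\rho>0$, $\beta\in(0,1)$, $\theta\in[0,\sigma/2)$ and $x^0\in\R^n$. Put $k:=0$.
\item[Step 2.] Pick $w^k\in\partial h(x^k)$, and find $y^k$ and $\xi^k\in\partial g(y^k)$ with $\|\xi^k-w^k\|\le\theta\|y^k-x^k\|$.
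\item[Step 3.] Put $d^k:=y^k-x^k$, and stop if $d^k=0$. Pick $\nu_k\ge0$ and a trial step $\bar\lambda_k\ge0$. Let $\lambda_k$ be the first of the numbers $\lambda=\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\ldots$ such that
\begin{equation}\label{armijo}
\phi(y^k+\lambda d^k)\le\phi(y^k)-\rho\lambda^2\|d^k\|^2+\nu_k.
\end{equation}
\item[Step 4.] Put $x^{k+1}:=y^k+\lambda_kd^k$, increase $k$ by one, and return to Step~2.
\end{description}
\end{algorithm}
\hrule\medskip

A {\em run} is any sequence produced by this scheme. The method of \cite{FMSS} also permits $\varepsilon_k$-subgradients of $h$, so our runs are runs of that method for every sequence $\varepsilon_k\ge0$. The choice $\theta=0$ gives the method of \cite{FSS}. Taking also $\nu_k=0$ gives BDCA, while $\theta=0$ and $\bar\lambda_k=0$ give DCA. By {\em exact linesearch} we mean that $\lambda_k$ minimizes $\phi(y^k+\lambda d^k)$ over $\lambda\ge0$.

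\begin{definition}
Let $m\ge0$ be an integer and let $\ell>0$. The trial steps are {\sc $(m,\ell)$-recurrent} if each $\bar\lambda_k$ belongs to $\{0\}\cup[\ell,\infty)$ and no $m+1$ consecutive trial steps vanish.
\end{definition}

The usual method, which boosts at every iteration, corresponds to $m=0$. We compare it with DCA through the following known estimate; cf.\ \cite{CT,FFS}.

\begin{proposition}\label{pr:dca}
Let $\phi$ be strongly convex with modulus $1$ and minimizer $x^*$. Let $(x^k)$ be a DCA sequence such that $h$ is differentiable at every $x^k$, and put $D_k:=h(x^*)-h(x^k)-\langle\nabla h(x^k),x^*-x^k\rangle\ge0$. Then $D_k-D_{k+1}\ge\|x^{k+1}-x^*\|^2$ for all $k$. Consequently, $x^k\to x^*$.
\end{proposition}
\begin{proof}
Since $\nabla h(x^k)\in\partial g(x^{k+1})=\partial\phi(x^{k+1})+\nabla h(x^{k+1})$, the vector $v:=\nabla h(x^k)-\nabla h(x^{k+1})$ belongs to $\partial\phi(x^{k+1})$. We have
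$$
D_k-D_{k+1}=\big[h(x^{k+1})-h(x^k)-\langle\nabla h(x^k),x^{k+1}-x^k\rangle\big]+\langle v,x^{k+1}-x^*\rangle.
$$
The bracket is nonnegative, and the last term is at least $\|x^{k+1}-x^*\|^2$ by \eqref{mono}. Summation gives $\sum_k\|x^k-x^*\|^2<\infty$.
\end{proof}

\section{A Family of Planar DC Programs}\label{sec4}

Write $x=(s,t)\in\R^2$. Given $a\in(0,1)$, $M>0$, $B\ge1$ and $A\ge0$, put
$$
b:=1-\frac a2,\qquad\eta:=\frac{b^2}{4MB^2},\qquad u(x):=s+\frac{t^2}4,\qquad x^*:=(-a,0),\qquad\phi_0(x):=\frac12\|x-x^*\|^2,
$$
and define
\begin{equation}\label{family}
\begin{aligned}
h(x)&:=\frac{s^2}2+\frac{Bt^2}2+\max_{p\in[0,1]}\Big\{p\,u(x)+\eta\Big(p-\frac{p^2}2\Big)t^2\Big\},\\
\phi(x)&:=\phi_0(x)+A\Big[u(x)-\frac{M\eta t^2}4\Big]_+,\qquad g:=\phi+h.
\end{aligned}
\end{equation}
The coefficient $A$ will be zero in Section~\ref{sec5} and positive in Section~\ref{sec6}. For $t\ne0$ we introduce the {\em normalized height}
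$$
P(x):=1+\frac{u(x)}{\eta t^2}.
$$
At every $x\ne0$, the maximum in \eqref{family} is attained at a unique point $p(x)$. If $t\ne0$, then $p(x)$ is the projection of $P(x)$ onto $[0,1]$. If $t=0$, then $p(x)=1$ for $s>0$ and $p(x)=0$ for $s<0$. In particular, $p(x)=1$ whenever $x\ne0$ and $u(x)\ge0$.

\begin{lemma}\label{le:basic}
The functions in \eqref{family} have the following properties.
\begin{enumerate}
\item They are semialgebraic, and $g$, $h$, $\phi$ are strongly convex with moduli $2$, $1$, $1$. Thus {\rm(H1)} and {\rm(H2)} hold with $\sigma=1$. The minimizer of $\phi$ is $x^*$.
\item The function $h$ is of class $C^1$ on $\R^2\setminus\{0\}$, where
\begin{equation}\label{gradh}
\nabla h(x)=\big(s+p(x),\ (B+\chi(p(x)))\,t\big),\qquad\chi(p):=p/2+\eta(2p-p^2).
\end{equation}
\item We have $\partial h(0)=[0,1]\times\{0\}$, $\partial\phi(0)=[a,a+A]\times\{0\}$ and $\partial g(0)=[a,a+A+1]\times\{0\}$. Hence the origin is critical, $\diam\partial h(0)=1$, and $\dist(0,\partial_C\phi(0))=a$.
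\item DCA converges linearly to $x^*$ from every initial point with $t\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each function under the maximum is convex in $x$. So is $u(x)-M\eta t^2/4$, because $M\eta\le1/4$, and this function is negative at $x^*$. This gives (i). Assertions (ii) and (iii) follow from Proposition~\ref{pr:danskin} and the convex sum rule.

To prove (iv), note that every subgradient of $g$ at a point with $t=0$ has second coordinate zero. By \eqref{gradh}, the second coordinate of $\nabla h(x)$ is nonzero when $t\ne0$. So DCA never reaches the line $t=0$, and Proposition~\ref{pr:dca} gives $x^k\to x^*$. Near $x^*$ both nonsmooth terms in \eqref{family} vanish. There an iteration multiplies $s+a$ by $1/2$ and $t$ by $B/(B+1)$.
\end{proof}

Let us describe the mechanism. Across the thin layer $0<P<1$, which lies along the parabola $u=0$, the first coordinate of $\nabla h$ changes by about $1$. Near the origin, a DCA step lowers $P$ by about $a$, so DCA crosses the layer in about $1/a$ steps. These steps are almost tangent to the parabola. Since the parabola is curved, prolonging a step along a straight line raises $P$ again and can undo the progress. The next lemma makes this precise in terms of the functions
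\begin{equation}\label{F}
F_\lambda(P):=\min\{P,1\}-\lambda[P-1]_++(1+\lambda)(\lambda M-a).
\end{equation}

\begin{lemma}\label{le:step}
Fix $a\in(0,1)$, $M>0$, $\Lambda>0$, $R>1$ and $\tau\in(0,1-a]$. Let $B$ be sufficiently large and let $A\ge0$. Suppose that $x=(s,t)$ belongs to
$$
\Omega:=\big\{x\;:\;0<t<B^{-3},\ \ a+\tau\le P(x)\le R\big\},
$$
and that $\xi\in\partial g(y)$ satisfies $\|\xi-\nabla h(x)\|\le\frac12\|d\|$, where $d:=y-x$. For $\lambda\in[0,\Lambda]$ put $x^+=(s^+,t^+):=y+\lambda d$. Then:
\begin{enumerate}
\item $u(y)<0$, $\ \|d\|=\frac{bt}B(1+O(1/B))$, $\ t^+=t(1+O(1/B))$, and $0<t^+\le(1-\frac1{4B})t$.
\item $|P(x^+)-F_\lambda(P(x))|\le\tau$.
\item $\langle\nabla\phi_0(y),d\rangle\le-\frac B2\|d\|^2$ and $|\langle\nabla\phi_0(y),d\rangle|=O(B^2\|d\|^2)$.
\end{enumerate}
The threshold for $B$ and the constants in $O(\cdot)$ depend only on $a,M,\Lambda,R,\tau$.
\end{lemma}
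\begin{proof}
Write $y=(s',t')$, $e:=\xi-\nabla h(x)$ and $p:=p(x)=\min\{P(x),1\}\in[a+\tau,1]$. We have $\eta=O(B^{-2})$ and $s=\eta t^2(P(x)-1)-t^2/4=O(t^2)$. Thus $\|x\|\le2t$ for large $B$.

We first locate $y$. Since $(p,0)\in\partial g(0)$, inequality \eqref{mono} for $g$ yields
$$
2\|y\|\le\|\xi-(p,0)\|\le\|\nabla h(x)-(p,0)\|+\tfrac12\|x\|+\tfrac12\|y\|.
$$
By \eqref{gradh}, it follows that $\|y\|=O(Bt)$. Hence $\|y\|$ and $\|e\|$ are $O(B^{-2})$. Also $y\ne0$, since otherwise $\xi_2=0$ and $\|e\|\ge Bt>\frac12\|x\|=\frac12\|d\|$.

Put $p':=p(y)$. The penalty term of $\phi$ contributes to $\xi_1$ a number $\zeta\in[0,A]$, so that $\xi_1=2s'+a+p'+\zeta$. Comparing with $\xi_1=s+p+e_1$, we get
$$
p'+\zeta=p-a+O(B^{-2}).
$$
Since $\tau\le p-a\le1-a$, the right-hand side lies in $(0,1)$ for large $B$. Therefore $p'<1$, which forces $u(y)<0$. Then $\phi=\phi_0$ near $y$, so $\zeta=0$ and $p'\in(0,1)$. Consequently $t'\ne0$ and
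\begin{equation}\label{Py}
P(y)=p'=p-a+O(B^{-2}),\qquad s'=O(t'^2).
\end{equation}

Next we estimate $\delta:=t-t'$. From \eqref{Py} we have $s'=O(B^2t^2)=O(t/B)$, so $\|e\|\le\frac12|\delta|+O(t/B)$. The second coordinates satisfy $(B+1+\chi(p'))t'=(B+\chi(p))t+e_2$, that is,
$$
(B+1+\chi(p'))\,\delta+e_2=\big(1+\chi(p')-\chi(p)\big)t=\big(b+O(B^{-2})\big)t.
$$
Thus $B\delta=bt+O(|\delta|)+O(t/B)$, which gives
\begin{equation}\label{delta}
\delta=\frac{bt}B\big(1+O(1/B)\big).
\end{equation}
Now $t'=O(t)$, so \eqref{Py} improves to $s'=O(t^2)$. Hence $d=(s'-s,-\delta)$ with $s'-s=O(t^2)=O(\delta/B^2)$. Since $t^+=t-(1+\lambda)\delta$ and $b>1/2$, assertion (i) follows.

Because $u$ is quadratic, we have the identity
$$
u(x^+)=(1+\lambda)u(y)-\lambda u(x)+\lambda(1+\lambda)\delta^2/4.
$$
Dividing by $\eta t^2$ brings us to
$$
\Big(\frac{t^+}t\Big)^2\big(P(x^+)-1\big)=(1+\lambda)\Big(\frac{t'}t\Big)^2\big(P(y)-1\big)-\lambda\big(P(x)-1\big)+\lambda(1+\lambda)M\Big(\frac{B\delta}{bt}\Big)^2.
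$$
The three squared ratios are $1+O(1/B)$ by \eqref{delta}. Using \eqref{Py}, we obtain
$$
P(x^+)=(1+\lambda)(p-a+\lambda M)-\lambda P(x)+O(1/B)=F_\lambda(P(x))+O(1/B),
$$
which proves (ii).

Finally, $\nabla\phi_0(y)=\nabla h(x)-\nabla h(y)+e$, and the function $h(x)-Bt^2/2$ is convex. Therefore
$$
\langle\nabla\phi_0(y),d\rangle\le-B\delta^2+\tfrac12\|d\|^2\le-\tfrac B2\|d\|^2
$$
for large $B$. On the other hand, $\langle\nabla\phi_0(y),d\rangle=(s'+a)(s'-s)-t'\delta=O(t^2)=O(B^2\|d\|^2)$. This verifies (iii).
\end{proof}

\section{Convergence to Nonstationary Points}\label{sec5}

We now choose the parameters so that the iterates can never leave $\Omega$.

\begin{theorem}\label{th:jam}
Let $\rho>0$, $0<\ell\le\Lambda$, and an integer $m\ge0$ be given. There exist semialgebraic functions $g,h:\R^2\to\R$, strongly convex with modulus $\sigma=1$ and of class $C^1$ off the origin, a point $x^*\ne0$, and a nonempty open set $U$ such that $g(x)-h(x)=\frac12\|x-x^*\|^2$ and the following assertions hold.
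\begin{enumerate}
\item Take any $\theta\in[0,1/2)$, $\beta\in(0,1)$ and $\nu_k\ge0$, and any $(m,\ell)$-recurrent trial steps with $\bar\lambda_k\le\Lambda$. Then every run of InmBDCA with $x^0\in U$ is infinite and converges to the origin, which is not $C$-stationary.
\item DCA converges linearly to $x^*$ from every point off a fixed line. None of the points $x^k$, $y^k$ of the runs in {\rm(i)} lies on this line.
\end{enumerate}
\end{theorem}
\begin{proof}
Use \eqref{family} with
$$
A:=0,\qquad M:=\frac1{8(1+\Lambda)^3},\qquad a:=\tau:=\frac{\ell M}{2m+2},\qquad R:=1+\Lambda(1+\Lambda)M.
$$
Then $(2m+2)a\le1/8$ and $\Lambda(R-1)\le1/8$. Take $B\ge(2\rho+1)\Lambda$ so large that Lemma~\ref{le:step} applies, and put
\begin{equation}\label{U}
U:=\big\{x\;:\;0<t<B^{-3},\ \ 1<P(x)<R\big\}.
\end{equation}
If $x^k\in\Omega$, then $d^k\ne0$, and Lemma~\ref{le:step}(iii) gives
\begin{equation}\label{accept}
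\phi_0(y^k+\lambda d^k)-\phi_0(y^k)\le-\tfrac12\lambda(B-\lambda)\|d^k\|^2\le-\rho\lambda^2\|d^k\|^2\quad\mbox{for all }\lambda\in[0,\Lambda].
\end{equation}
Since $\phi=\phi_0$, it follows that $\lambda_k=\bar\lambda_k$, regardless of $\nu_k$.

Write $x^k=(s_k,t_k)$ and $P_k:=P(x^k)$. Put $j_0:=0$, and let $j_{k+1}:=j_k+1$ if $\bar\lambda_k=0$ and $j_{k+1}:=0$ otherwise. Recurrence of the trial steps gives $j_k\le m$. We claim that
\begin{equation}\label{inv}
0<t_k<B^{-3}\quad\mbox{and}\quad\tfrac78-2aj_k\le P_k\le R\quad\mbox{for all }k.
\end{equation}
This holds for $k=0$. Suppose that it holds for some $k$. Then $P_k\ge3/4\ge a+\tau$, so $x^k\in\Omega$. Lemma~\ref{le:step} and \eqref{F} yield
$$
0<t_{k+1}\le\big(1-\tfrac1{4B}\big)t_k\quad\mbox{and}\quad P_{k+1}\le1+\Lambda(1+\Lambda)M-a+\tau=R.
$$
If $\lambda_k=0$, then $P_{k+1}\ge\min\{P_k,1\}-2a\ge\frac78-2aj_{k+1}$. If $\lambda_k\ge\ell$, then $\lambda_k[P_k-1]_+\le1/8$ and $(1+\lambda_k)(\lambda_kM-a)-\tau\ge\ell M-2a=2ma$. Hence
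$$
P_{k+1}\ge\min\{P_k,\tfrac78\}+2ma\ge\tfrac78.
$$
This proves \eqref{inv}.

It follows that $t_k\to0$ and $s_k=O(t_k^2)\to0$. Since $\nabla\phi(0)=(a,0)\ne0$, assertion (i) holds. All the points $x^k$ and $y^k$ have a positive second coordinate, so (ii) follows from Lemma~\ref{le:basic}(iv).
\end{proof}

\begin{remark}
Theorem~\ref{th:jam} excludes many natural answers to the question in \cite[Section~9]{FMSS}. Even taken together, the following conditions do not ensure stationarity of the limit: a strongly convex quadratic objective, semialgebraic components, differentiability of both components near every point visited, exact subproblem solutions, a monotone linesearch, and a random initial point with a positive density. No choice among the strategies (A1)--(A3) of \cite{FMSS} for $\nu_k$ helps. If $g$ is differentiable everywhere, as in \cite{AV}, then critical points are $C$-stationary. The theorem shows that this hypothesis cannot be dropped even at a single point.
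\end{remark}

\section{The Exact Price of Periodic Boosting}\label{sec6}

Theorem~\ref{th:jam} shows that boosting less often does not prevent jamming. It does limit the damage, as a telescoping argument shows.

\begin{proposition}\label{pr:upper}
Let an infinite run of InmBDCA for \eqref{dc} converge to $\bar x$, and let $h$ be differentiable at every $x^k$. Let $m\ge0$, and suppose that $\lambda_k=\dots=\lambda_{k+m-1}=0$ for infinitely many $k$ (no condition if $m=0$). Then
\begin{equation}\label{defect}
\dist\big(0,\partial_C\phi(\bar x)\big)\le\frac{\diam\partial h(\bar x)}{m+1}.
\end{equation}
\end{proposition}
\begin{proof}
Since $x^{k+1}-x^k=(1+\lambda_k)d^k$, we have $d^k\to0$, $y^k\to\bar x$ and $\xi^k-w^k\to0$. Pass to a subsequence of the indices $k$ in the statement along which $w^{k+i}\to w_i$ for $i=0,\ldots,m$. Then $\xi^{k+i}\to w_i$ and $w_i\in\partial g(\bar x)\cap\partial h(\bar x)$.

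Proposition~\ref{pr:clarke} gives $\partial g\subset\partial_C\phi+\partial h$. For $i<m$ we have $y^{k+i}=x^{k+i+1}$, and $\partial h$ at this point equals $\{w^{k+i+1}\}$. Hence $\xi^{k+i}-w^{k+i+1}\in\partial_C\phi(x^{k+i+1})$, and in the limit $w_i-w_{i+1}\in\partial_C\phi(\bar x)$. The same inclusion at $\bar x$ provides $w_{m+1}\in\partial h(\bar x)$ with $w_m-w_{m+1}\in\partial_C\phi(\bar x)$. Averaging these $m+1$ vectors gives $(w_0-w_{m+1})/(m+1)\in\partial_C\phi(\bar x)$.
\end{proof}

The next theorem shows that \eqref{defect} is optimal. It needs no upper bound on the trial steps, so rules that enlarge them adaptively are covered. In exchange, the objective is no longer quadratic and the terms $\nu_k$ are restricted.

\begin{theorem}\label{th:sharp}
Let $\rho,\ell>0$, $\beta\in(0,1)$, $\omega\ge0$, an integer $m\ge0$, and $a\in(0,\frac1{m+1})$ be given. There exist semialgebraic functions $g,h:\R^2\to\R$ and a nonempty open set $U$ with the following properties.
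\begin{enumerate}
\item The functions $g$, $h$ and $\phi=g-h$ are strongly convex with modulus $1$, and $h$ is of class $C^1$ off the origin. Moreover, $\diam\partial h(0)=1$ and $\dist(0,\partial_C\phi(0))=a$.
\item Every run of InmBDCA with $x^0\in U$, $\theta\in[0,1/2)$, $0\le\nu_k\le\omega\|d^k\|^2$ and $(m,\ell)$-recurrent trial steps is well defined and infinite, and it converges to the origin without reaching it. The same holds if exact linesearch is used at the iterations with $\bar\lambda_k>0$.
\item DCA converges linearly to the minimizer of $\phi$ from every point off a line disjoint from $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use \eqref{family} with $A:=B^3$ and
$$
\tau:=\min\Big\{a,\frac1{m+1}-a\Big\},\quad\ell':=\min\Big\{\ell,\frac\beta5\Big\},\quad M:=\frac{12}{\ell'},\quad\Lambda:=\frac12,\quad R:=1+\frac{3M}4.
$$
Let $B$ be large, and define $U$ by \eqref{U}. Assertions (i) and (iii) follow from Lemma~\ref{le:basic}.

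Suppose that $x^k\in\Omega$ and $\lambda\in[0,1/2]$. We have $[P(x^k)-1]_+\le3M/4$, $\tau\le a$ and $(1+\lambda)a+\tau\le2$. Hence Lemma~\ref{le:step}(ii) gives
\begin{equation}\label{twosided}
\lambda\big(\tfrac14+\lambda\big)M-2\le P(y^k+\lambda d^k)\le1+\lambda(1+\lambda)M.
\end{equation}
At points with $t\ne0$, the penalty term in \eqref{family} equals $A\eta t^2[P-1-M/4]_+$. By \eqref{twosided}, it vanishes at $y^k+\lambda d^k$ when $\lambda\le1/5$. Estimate \eqref{accept} remains valid for large $B$, so all these steps pass the test \eqref{armijo}.

For $\lambda=1/2$, estimate \eqref{twosided} and $M\ge60$ give $P-1-M/4\ge M/8-3\ge M/16$. By Lemma~\ref{le:step}(i), the penalty is then at least
$$
\frac{AM\eta(t^+)^2}{16}=\frac A{64}\Big(\frac{bt^+}B\Big)^2\ge\frac{B^3}{100}\|d^k\|^2.
$$
The convexity of $\phi_0$ and Lemma~\ref{le:step}(iii) now yield, for large $B$,
$$
\phi\big(y^k+\tfrac12d^k\big)-\phi(y^k)\ge\Big(\frac{B^3}{100}-O(B^2)\Big)\|d^k\|^2>\omega\|d^k\|^2.
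$$
Since $\phi$ is convex, we get $\phi(y^k+\lambda d^k)-\phi(y^k)>\omega\|d^k\|^2$ for every $\lambda\ge1/2$, and all such steps are rejected. Thus backtracking from any $\bar\lambda_k\ge\ell$ ends with $\lambda_k\in[\ell',1/2]$. Exact linesearch also gives $\lambda_k\in[\ell',1/2]$, because $\lambda\mapsto\phi(y^k+\lambda d^k)$ is strictly decreasing on $[0,1/5]$ by Lemma~\ref{le:step}(iii).

With the notation of the proof of Theorem~\ref{th:jam}, we claim that
$$
0<t_k<B^{-3}\quad\mbox{and}\quad1-(a+\tau)j_k\le P_k\le R\quad\mbox{for all }k.
$$
This holds for $k=0$. If it holds for $k$, then $x^k\in\Omega$, because $j_k\le m$ and $(m+1)(a+\tau)\le1$. So $0<t_{k+1}\le(1-\frac1{4B})t_k$, and $P_{k+1}\le R$ by \eqref{twosided}. If $\bar\lambda_k=0$, then Lemma~\ref{le:step}(ii) gives $P_{k+1}\ge\min\{P_k,1\}-a-\tau\ge1-(a+\tau)j_{k+1}$. Otherwise \eqref{twosided} gives $P_{k+1}\ge\ell'M/4-2=1$. The claim follows, and $x^k\to0$ as before.
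\end{proof}

\begin{corollary}\label{cor:exact}
Fix $\rho,\ell>0$, $\beta\in(0,1)$, $\omega\ge0$ and $m\ge0$. Let $\nu_k=\omega\|d^k\|^2/(k+1)$, let $\bar\lambda_k=\ell$ when $m+1$ divides $k$, and let $\bar\lambda_k=0$ otherwise. Consider all problems satisfying {\rm(H1)} and {\rm(H2)}, and all infinite convergent runs $x^k\to\bar x$ such that $h$ is differentiable at every $x^k$. The smallest constant $\kappa$ for which
$$
\dist\big(0,\partial_C\phi(\bar x)\big)\le\kappa\diam\partial h(\bar x)
$$
always holds is $\kappa=1/(m+1)$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{pr:upper} with Theorem~\ref{th:sharp}, letting $a\uparrow1/(m+1)$.
\end{proof}

\begin{remark}
The same results settle the case where $\bar\lambda_k=\ell$ on an arbitrary prescribed set $S\subset\mathbb N$ and $\bar\lambda_k=0$ elsewhere. For the class of runs in Corollary~\ref{cor:exact}, the limit is always $C$-stationary {\em if and only if} the complement of $S$ contains arbitrarily long intervals. Indeed, in that case \eqref{defect} holds for every $m$, and otherwise Theorem~\ref{th:jam} applies.
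\end{remark}

\section{Iteration-Complexity Analysis for Smooth Components}\label{sec7}

When the components are differentiable, critical points are stationary, so permanent jamming is impossible. In this section we determine how long it can last. We begin with a standard upper bound.

\begin{proposition}\label{pr:L}
Let $\phi(x)=\frac12\|x\|^2$, and let $\nabla h$ be $L$-Lipschitz with $L\ge1$. If the subproblems are solved exactly and $\phi(x^{k+1})\le\phi(y^k)$ for all $k$, then $\|x^k\|\le\frac12\|x^0\|$ whenever $k\ge2L$.
\end{proposition}
\begin{proof}
We have $\nabla g(y^k)=\nabla h(x^k)$, so $\nabla h(x^k)-\nabla h(y^k)=y^k$. The convexity of $g$ and \eqref{coco} give
$$
\phi(x^k)-\phi(y^k)\ge h(y^k)-h(x^k)-\langle\nabla h(x^k),d^k\rangle\ge\phi(y^k)/L.
$$
Hence $\phi(x^k)\le(1+1/L)^{-k}\phi(x^0)$. It remains to note that $(1+1/L)^{2L}\ge4$.
\end{proof}

To match this bound we need a long trajectory that stays near a sphere and never returns too close to itself. We build it from a curve that is smooth at small scales and is a snowflake, in the sense of \cite{Assouad}, at large scales.

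\begin{lemma}\label{le:curve}
There is a $C^2$ curve $\Gamma:\R\to\R^4$ with $\|\Gamma'\|\le2$, $\|\Gamma''\|\le2$, $\|\Gamma(s)\|\le4\sqrt{|s|}$, and
$$
\|\Gamma(s)-\Gamma(s')\|\ge\tfrac1{24}\min\big\{|s-s'|,\sqrt{|s-s'|}\big\}\quad\mbox{for all }s,s'\in\R.
$$
\end{lemma}
\begin{proof}
Identify $\R^4$ with $\mathbb C^2$. For $j\ge0$ put $\gamma_j(s):=4^j(\exp(\mathrm is/16^j)-1)$, and let
$$
\Gamma:=\Big(\sum_{j\ \rm even}\gamma_j,\ \sum_{j\ \rm odd}\gamma_j\Big).
$$
The bounds on the derivatives follow from $|\gamma_j'|=4^{-j}$ and $|\gamma_j''|=64^{-j}$. Using $|\gamma_j(s)|\le2\cdot4^j$ when $4^j\le\sqrt{|s|}$, and $|\gamma_j(s)|\le4^{-j}|s|$ otherwise, we get $\|\Gamma(s)\|\le(\frac83+\frac43)\sqrt{|s|}$.

Let $\Delta:=|s-s'|>0$, and let $j\ge0$ be the least integer with $\Delta\le16^j\pi$. Then
$$
T:=|\gamma_j(s)-\gamma_j(s')|=2\cdot4^j\sin\frac\Delta{2\cdot16^j}\ge\frac2\pi\,4^{-j}\Delta.
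$$
The increments of $\gamma_{j+2},\gamma_{j+4},\ldots$ have total modulus at most $4^{-j}\Delta/15\le\pi T/30$. If $j\ge2$, those of $\gamma_{j-2},\gamma_{j-4},\ldots$ have total modulus at most $2\cdot4^j/15$. This is at most $32T/45$, since the minimality of $j$ gives $T\ge2\cdot4^j\sin(\pi/32)\ge2\cdot4^j\cdot\frac3{32}$. As $\frac\pi{30}+\frac{32}{45}<\frac56$, we obtain $\|\Gamma(s)-\Gamma(s')\|\ge T/6$. If $j=0$, then $T\ge\Delta/4$. If $j\ge1$, then $4^j\le4\sqrt{\Delta/\pi}$, and so $T\ge\sqrt\Delta/4$.
\end{proof}

\begin{lemma}\label{le:seq}
Put $\alpha:=1/2304$. For each $\mu>0$ there is $C_\mu\ge\max\{10,30\mu\}$ with the following property. For every integer $N\ge1$ and $R:=C_\mu\sqrt N$, there exist $x^0,\ldots,x^N\in\R^5$, with increments $e^k:=x^{k+1}-x^k$, such that:
\begin{enumerate}
\item $0.9R\le\|x^k\|\le\|x^0\|=R$ for $k\le N$, and $1/24\le\|e^k\|\le3$ for $k<N$.
\item $\|x^k\|^2-\|x^{k+1}\|^2=2\mu\|e^k\|^2$ for $k<N$.
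\item $\langle x^k+\mu e^k,x^j-x^k\rangle\le-\alpha$ whenever $k<N$, $j\le N$ and $j\ne k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K:=\max\{1,72\cdot576\mu\}$ and $z^k:=K\Gamma(k/K)$. Put $f^k:=z^{k+1}-z^k=\int_0^1\Gamma'((k+s)/K)\,ds$. With $n:=|j-k|$, Lemma~\ref{le:curve} gives
\begin{equation}\label{z}
\|z^k\|\le4\sqrt{Kk},\quad\|f^k\|\le2,\quad\|f^j-f^k\|\le\frac{4\min\{n,K\}}K,\quad\|z^j-z^k\|^2\ge\frac{n\min\{n,K\}}{576}.
\end{equation}
Choose $C_\mu\ge\max\{10,\,30\mu,\,K(2+10\mu+16\sqrt K)\}$ such that $0.19C_\mu^2\ge18\mu+16K$.

We construct $x^k=(z^k,r_k)$ inductively so that $r_0=R$, $r_k\ge0.9R$, $|r_{k+1}-r_k|\le1/K$, and (ii) holds. With $r_{k+1}=r_k+q$, condition (ii) reads
$$
2r_kq+\Big[(1+2\mu)q^2+\|z^{k+1}\|^2-\|z^k\|^2+2\mu\|f^k\|^2\Big]=0.
$$
For $|q|\le1/K$, the bracket has modulus at most $1+10\mu+16\sqrt{KN}<R/K\le2r_k/K$. By the intermediate value theorem there is a root with $|q|\le1/K$. For this root, $\|e^k\|\le3$ and $r_{k+1}>0$. Moreover,
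$$
r_{k+1}^2=R^2-2\mu\sum_{i\le k}\|e^i\|^2-\|z^{k+1}\|^2\ge R^2-(18\mu+16K)N\ge0.81R^2.
$$
This completes the induction. Assertion (i) follows from these bounds, (ii) and \eqref{z}.

To verify (iii), let $I$ be the set of the $n$ integers $i$ with $\min\{j,k\}\le i<\max\{j,k\}$. By (ii),
\begin{align*}
\langle x^k+\mu e^k,x^j-x^k\rangle&=-\tfrac12\|x^j-x^k\|^2+\tfrac12\big(\|x^j\|^2-\|x^k\|^2\big)+\mu\langle e^k,x^j-x^k\rangle\\
&=-\tfrac12\|x^j-x^k\|^2\pm\mu\sum_{i\in I}\langle e^k-e^i,e^i\rangle,
\end{align*}
where the sign is that of $j-k$. For $i\in I$ we have $\|e^k-e^i\|\le\|f^k-f^i\|+2/K\le6\min\{n,K\}/K$. By \eqref{z} and the choice of $K$, the last term therefore has modulus at most
$$
\frac{18\mu}K\,n\min\{n,K\}\le\tfrac14\|x^j-x^k\|^2.
$$
Since $\frac14\|x^j-x^k\|^2\ge\alpha$ by \eqref{z}, assertion (iii) follows.
\end{proof}

Property (iii) says that each $x^k$ with $k<N$ is an exposed point of the convex hull of the trajectory, with a prescribed normal. This allows us to put all these points on one side of a single convex layer, and all the points $y^k$ on the other.

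\begin{theorem}\label{th:smooth}
For every $\sigma>0$ and $\lambda>0$ there are $c>0$ and $L_0$ with the following property. For each $L\ge L_0$ there exist an integer $N\ge cL$, a point $x^0\in\R^5\setminus\{0\}$, and $C^\infty$ functions $g,h:\R^5\to\R$, strongly convex with modulus $\sigma$ and with $L$-Lipschitz gradients, such that $g(x)-h(x)=\frac12\|x\|^2$ and:
\begin{enumerate}
\item Every DCA sequence $(\hat x^k)$, with any initial point, satisfies
$$
\|\hat x^k\|^2\le\frac{\sigma+8}\sigma\Big(\frac{\sigma+8}{\sigma+10}\Big)^k\|\hat x^0\|^2.
$$
\item If $\rho\lambda\le\sigma+1/2$, then the run of InmBDCA from $x^0$ with exact subproblem solutions, trial steps $\bar\lambda_k=\lambda$ and arbitrary $\nu_k\ge0$ satisfies
\begin{equation}\label{slow}
\min_{k\le N}\|x^k\|\ge0.9\|x^0\|\quad\mbox{and}\quad\min_{k<N}\|d^k\|\ge\frac{c\|x^0\|}{\sqrt N}.
\end{equation}
\item If $\lambda=2\sigma+1$, then \eqref{slow} holds for the run from $x^0$ with exact subproblem solutions and exact linesearch.
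\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:seq} with $\mu:=(\sigma+1)/(1+\lambda)$ and an integer $N$ to be chosen below. For $k<N$ put
$$
d^k:=\frac{e^k}{1+\lambda},\qquad y^k:=x^k+d^k=\frac{\lambda x^k+x^{k+1}}{1+\lambda},\qquad v^k:=x^k+\mu e^k.
$$
Then $x^{k+1}=y^k+\lambda d^k$ and
\begin{equation}\label{link}
(\sigma+1)y^k=\sigma x^k+v^k.
\end{equation}
Define
$$
\kappa:=\frac{\alpha\min\{1,\lambda\}}{2(1+\lambda)},\qquad l_k(x):=\langle v^k,x-x^k\rangle+\kappa,\qquad H_0:=\max\{0,l_0,\ldots,l_{N-1}\}.
$$
We have $l_k(x^k)=\kappa$, and Lemma~\ref{le:seq}(iii) gives $l_j(x^k)\le\kappa-\alpha\le-\kappa$ for $j\ne k$. Since $j$ differs from at least one of $k$ and $k+1$, it also gives $l_j(y^k)\le\kappa-2\kappa=-\kappa$ for all $j$. Furthermore, $\mu\|e^k\|\le R/10$, so $\|v^k\|\le1.1R$ and $\langle v^k,x^k\rangle\ge0.71R^2$. Hence $l_k(x)\le\kappa-0.16R^2\le-\kappa$ whenever $\|x\|\le R/2$.

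Each $l_k$ varies by at most $\kappa/4$ over the distance $r:=\kappa/(8R)$. So $H_0=l_k$ within distance $r$ of $x^k$. Likewise, $H_0=0$ within distance $r$ of each $y^k$ and of the ball $\|x\|\le R/2$. Fix a $C^\infty$ probability density $\psi$ supported in the unit ball of $\R^5$, and let $H$ be the convolution of $H_0$ with $r^{-5}\psi(\cdot/r)$. Then $H$ is smooth, convex and nonnegative, it vanishes on the ball $\|x\|\le R/2$, and $\|\nabla H\|\le2R$. We conclude that
\begin{equation}\label{H}
\nabla H(x^k)=v^k,\qquad\nabla H(y^k)=0,\qquad\|\nabla H(x)\|\le4\|x\|\ \mbox{ for all }x.
\end{equation}
In addition, $\|\nabla^2H\|\le(2R/r)\int\|\nabla\psi\|=CN$, where $C$ depends only on $\sigma$ and $\lambda$. Put
$$
h(x):=\frac\sigma2\|x\|^2+H(x),\qquad g(x):=h(x)+\frac12\|x\|^2,\qquad N:=\Big\lfloor\frac{L-\sigma-1}C\Big\rfloor.
$$
Both gradients are $L$-Lipschitz, and $N\ge L/(2C)$ for large $L$.

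To prove (i), apply Proposition~\ref{pr:dca} with $x^*=0$. Here $D_k=\langle\nabla h(\hat x^k),\hat x^k\rangle-h(\hat x^k)$. Strong convexity, \eqref{H} and $H\ge0$ give
$$
\frac\sigma2\|\hat x^k\|^2\le D_k\le\frac{\sigma+8}2\|\hat x^k\|^2.
$$
Thus $D_k-D_{k+1}\ge2D_{k+1}/(\sigma+8)$, and (i) follows.

By \eqref{link} and \eqref{H}, we have $\nabla g(y^k)=\nabla h(x^k)$. So $y^k$ is the exact solution of the subproblem at $x^k$. Lemma~\ref{le:seq}(ii) means that $\langle x^k,e^k\rangle=-(\mu+\frac12)\|e^k\|^2$, whence
$$
\langle y^k,d^k\rangle=-\Big(\sigma+\frac{1+\lambda}2\Big)\|d^k\|^2,\qquad\phi(y^k+\lambda d^k)-\phi(y^k)=-\lambda\Big(\sigma+\frac12\Big)\|d^k\|^2.
$$
By the second identity, the trial step $\lambda$ is accepted when $\rho\lambda\le\sigma+1/2$. By the first, exact linesearch returns $\sigma+(1+\lambda)/2$, which equals $\lambda$ when $\lambda=2\sigma+1$. In both cases the run begins with $x^0,\ldots,x^N$. Now \eqref{slow} follows from Lemma~\ref{le:seq}(i), with $c:=\min\{1/(2C),\,1/(24(1+\lambda)C_\mu)\}$.
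\end{proof}

Any prescribed pair $(\rho,\lambda)$ is covered by taking $\sigma\ge\rho\lambda$. Proposition~\ref{pr:L} shows that the order $L$ is optimal for exact monotone boosting. The second inequality in \eqref{slow} matches the bound of \cite[Section~7]{FMSS}, with $\nu_k=\varepsilon_k=0$, up to a factor independent of $N$.

\begin{example}
Take $\sigma=1$. By Theorem~\ref{th:smooth}(i), DCA halves the distance to the minimizer within $18$ iterations, from every point and for every $L$, since $9(9/11)^{18}<1/4$. The values $\rho=0.6$ and $\lambda=1$ used in \cite[Section~8]{FMSS} satisfy the condition in (ii). With them, the boosted method needs more than $cL$ iterations to halve that distance from $x^0$. The instance built with $\lambda=3$ gives the same comparison for exact linesearch.
\end{example}

\section{Conclusions}\label{sec8}

A boosting step that lowers the objective can still undo the progress that DCA has made in the variable $\nabla h(x^k)$. With a single point of nondifferentiability, this can lead InmBDCA to a nonstationary point of a strongly convex quadratic. Periodic boosting reduces the worst-case stationarity defect by exactly the period, for the runs considered in Corollary~\ref{cor:exact}. With smooth components, the same effect can cost a factor of order $L$ in the number of iterations.

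These are worst-case results. The decompositions depend on the parameters of the algorithm, the open sets in Theorems~\ref{th:jam} and~\ref{th:sharp} are thin, and Theorem~\ref{th:smooth} concerns one initial point. Three questions remain open: whether jamming can occur from most initial points, what happens when the positive trial steps tend to zero, and what the exact order of the slowdown is in dimensions two to four.

\end{document}
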